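# Absence of spurious local minima in deep complex-valued networks of width √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training error of fully connected networks of arbitrary depth with complex weights and tanh, logistic, exponential or sinusoidal activation. We prove that, on $n$ generic inputs, every local minimum is global for all labels and all differentiable convex losses, provided that each hidden weight matrix keeps more than $n$ entries when any one hidden unit is deleted. Width $\sqrt n+1$ thus suffices at every depth if the inputs have at least that dimension. It also suffices for arbitrary distinct inputs if two frozen random layers are placed in front. At any fixed depth, the order $\sqrt n$ is necessary. The proof applies the Ax–Schanuel theorem to sets of weights that give the same outputs.

## 1 Introduction

Neural networks can often be trained to zero error once they have about as many weights as there are samples. A natural explanation would be that the training error has no spurious local minima from that size on. For real networks with smooth activation, this is false at every size. Replicating a hidden unit can carry a local minimum to all larger widths [5, 6], and spurious minima occur on generic inputs in arbitrarily wide and deep networks [4].

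Positive results for deep networks have therefore been more limited. They exclude spurious basins when a layer has $n$ units [9], treat the differentiable minima of leaky ReLU networks with dropout-like noise [12], or concern a neighborhood of a random initialization [2].

This paper considers networks with *complex* weights. Nitta [11] showed that most critical points created by unit replication are saddles in such networks. Liu [10] proved that complex networks with one hidden layer of quadratic units have no spurious local minima, and conjectured the same for deeper networks and for activations such as tanh and the sigmoid. Wu et al. [13] treated one hidden layer with non-polynomial holomorphic activation. They assume linearly independent samples, so that $n$ cannot exceed the input dimension. We prove the conjecture on generic inputs at every depth, as soon as each layer has slightly more than $n$ *weights*, and show that a size condition cannot be omitted.

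Our argument moves a local minimum along a set of constant loss until its gradient becomes nonzero. This device is familiar for duplicated or linearly dependent units [5, 6, 7], and a linear dependence is automatic when a layer has more than $n$ units. At width $\sqrt n$ there need be no such dependence, and the set of constant loss is defined by a system of iterated exponentials. We control it with Ax's theorem [1], using a dimension count of the kind that Zilber [14] applied to exponential sums.

Our results are the following.

- If every hidden weight matrix has more than $n$ entries after the deletion of any one hidden unit, there are no spurious local minima (Theorem 2). One explicit condition on the inputs covers all labels and losses, and nothing is assumed about the minimum.
- Spurious minima exist if there are fewer than $n$ parameters. They also exist if the first layer is too narrow, however large the other layers are (Theorem 7).
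- With two frozen random layers in front, width $\sqrt n+1$ suffices for any distinct inputs in any dimension (Corollary 8).

The Supplements contain the proofs that are not given in the text.

## 2 Complex-valued network and its flat sets

Consider a network with $J\ge1$ hidden layers of widths $H_1,\dots,H_J$, input dimension $H_0=d$, and one output. On the inputs $x_1,\dots,x_n\in\mathbb C^d$ it computes

$$h_i^0=x_i,\qquad z_i^l=W_lh_i^{l-1}+b_l,\qquad h_i^l=\sigma(z_i^l),\qquad F_i=a\cdot h_i^J+a_0 .$$

The dot product is bilinear and $\sigma$ acts entrywise. The parameter $\theta$ consists of all the complex weights and biases. It ranges over the open set $\Theta$ on which no entry of any $z_i^l$ is a pole of $\sigma$.

The training error is $L(\theta)=\ell(F(\theta))$, where $\ell:\mathbb C^n\to\mathbb R$ is differentiable in the real sense. Examples are the square error $\frac12\|F-y\|^2$ and the logistic loss of $\operatorname{Re}F$. The *residual* at $\theta$ is the vector $r\in\mathbb C^n$ with $d\ell=\operatorname{Re}(r\cdot dF)$ at $F(\theta)$. A local minimum is *spurious* if its value exceeds $\inf L$.

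We use three conditions.

- **(A1)** $\sigma(z)=R(e^{\gamma z})$ for a nonconstant rational function $R$ and some $\gamma\neq0$.
- **(A2)** The $nd$ coordinates of the inputs are algebraically independent over $\mathbb Q$.
- **(A3)** $(H_l-1)H_{l-1}>n$ for $1\le l\le J$, and $H_l(H_{l-1}-1)>n$ for $2\le l\le J$.

Condition (A1) covers tanh, the logistic function, exp, sin and cos. After rescaling the hidden weights and biases, we may take $\gamma=1$. Condition (A2) holds almost surely for real or complex inputs with a joint density.

### 2.1 Flat sets

Fix $\theta^*\in\Theta$. We keep $a$ and all biases at their values in $\theta^*$, and vary only $W=(W_1,\dots,W_J)$ in a small open neighborhood $U$ of $W^*$. The *flat set* is

$$\mathcal F=\{W\in U: F(W)=F(W^*)\}.$$

**Proposition 1.** *If $\theta^*$ is a local minimum with residual $r$, and $U$ is small enough, then $\sum_i r_ih_i^J=0$ throughout $\mathcal F$.*

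Indeed, every point of $\mathcal F$ is then a local minimum with the same residual. The equation is its stationarity condition with respect to $a$.

The set $\mathcal F$ is defined by $n$ holomorphic equations, so its codimension is at most $n$ at every point. This is the essential use of complex weights. A set defined by $n$ real equations can be a single point.

### 2.2 Tied families of networks

A flat set can be larger than expected, for instance when replicated units cancel. To handle such cases, we let units move together. Call a complex subspace *rational* if it is spanned by rational vectors. For $W^0\in\mathcal F$ and rational subspaces $P_l\subset\mathbb C^{H_l}$, define the affine space

$$\mathcal M(W^0,P)=\{W:\operatorname{col}(W_l-W_l^0)\subset P_l\ \text{ for all } l\},$$

where $\operatorname{col}$ denotes the column space. With $p_l=\dim P_l$ and $p_0=d$, put

$$\operatorname{cut}(P)=\sum_{l=1}^J(H_l-p_l)\,p_{l-1}.$$

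For coordinate subspaces, this counts the edges from inputs and movable units to frozen units. Let $c(W^0,P)$ be the codimension at $W^0$ of $\mathcal F\cap\mathcal M(W^0,P)$ in $\mathcal M(W^0,P)$. We call $(W^0,P)$ *feasible* if

$$\operatorname{cut}(P)+c(W^0,P)\le n. \tag{1}$$

The choice $P_l=\mathbb C^{H_l}$ for all $l$ is always feasible.

## 3 Local minima of overparameterized networks

### 3.1 Main result

**Theorem 2.** *Assume (A1)–(A3). For every differentiable $\ell$, every local minimum of $L$ has zero residual. If $\ell$ is also convex, every local minimum is global. For the square error, every local minimum interpolates the labels.*

Condition (A3) holds whenever $H_0,\dots,H_J\ge\sqrt n+1$. By Proposition 1, the theorem follows from a statement about flat sets alone.

**Theorem 3.** *Assume (A1)–(A3). For every $\theta^*\in\Theta$, every neighborhood $U$, and every nonzero $r\in\mathbb C^n$, the vector $\sum_i r_ih_i^J$ is not constant on $\mathcal F$.*

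The idea is to charge to each sample the algebraic constraints that it satisfies along the flat set. Ax's theorem bounds the total charge by the codimension. In a suitable tied family, each sample that imposes an equation is charged at least once, so no sample is charged twice. A linear relation among the last hidden features would then force a cut through the whole network, which (1) does not allow.

### 3.2 Counting the constraints of a sample

Fix a feasible pair $(W^0,P)$ with the smallest value of $\sum_lp_l$. Write $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_J$ for its tied family, and $c=c(W^0,P)$. Near a regular point of $\mathcal F\cap\mathcal M$, choose a relatively open subset $\Phi$ that has codimension $c$ in $\mathcal M$ and is biholomorphic to a ball, possibly of dimension zero.

Let $\mathbb K$ be the field of meromorphic functions on $\Phi$. We regard the entries of $W_l$, $z_i^l$, $h_i^l$ and $t_i^l:=\exp(z_i^l)$ as elements of $\mathbb K$. For $1\le l\le J$ and $0\le i\le n$, define:

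- $V_{l,i}$, the $\mathbb Q$-span of $\mathbb C$, the entries of all $z_k^m$ with $m<l$, and the entries of $z_1^l,\dots,z_i^l$;
- $K_{l,i}$, the field generated over $\mathbb C$ by the entries of $W_1,\dots,W_l$, of all $t_k^m$ with $m<l$, and of $t_1^l,\dots,t_i^l$.

We set $K_{0,n}=\mathbb C$. Note that $V_{l,n}\subset K_{l,0}$.

**Constraints on activations.** For $i\ge1$, let

$$Q_i^l=\{q\in\mathbb Q^{H_l}:q\cdot z_i^l\in V_{l,i-1}\},\qquad T_i^l=(Q_i^l)^\perp\subset\mathbb C^{H_l},$$

$$\nu_i^l=\operatorname{trdeg}(K_{l,i}/K_{l,i-1}),\qquad \varepsilon_i^l=\dim T_i^l-\nu_i^l ,$$

and put $\nu_i^0=d$. Thus $\varepsilon_i^l$ counts the algebraic constraints on $t_i^l$ that do not come from rational linear relations among preactivations.

**Constraints on weights.** Suppose that $g=\sum_{k\le i}q_k\cdot z_k^l$ lies in $V_{l,0}$, where $q_k\in\mathbb Q^{H_l}$. Then

$$A(Y)=\sum_{k\le i}q_k\cdot(Yh_k^{l-1}+b_l)-g \tag{2}$$

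is an affine function of $Y\in\mathcal M_l$ with coefficients in $\mathbb K$. It vanishes under the substitution $Y=W_l$. The vectors that can occur as $q_i$ are exactly those of $Q_i^l$.

Let $\mathcal R_i^l$ be the $\mathbb K$-span of the functions (2), with $\mathcal R_0^l=0$. Since they have a common zero, an element of $\mathcal R_i^l$ is determined by its linear part. Define

$$\delta_i^l=\dim\mathcal R_i^l-\dim\mathcal R_{i-1}^l,\qquad \Delta_i=\sum_{l=1}^J(\delta_i^l+\varepsilon_i^l).$$

We call $\Delta_i$ the *charge* of sample $i$. The next three lemmas use only (A1) and (A2). They are proved in Supplement B.

**Lemma 4.** *All $\varepsilon_i^l$ are nonnegative, and $\sum_i\Delta_i\le c$.*

**Lemma 5.** *Let $\mu_i^l=p_l-\dim(P_l\cap T_i^l)$. For all $i$ and $l$,*
$$\dim\mathcal R_n^l\ge(\mu_i^l-\delta_i^l)\,\nu_i^{l-1}.$$

**Lemma 6.** *If $\Delta_i=0$, then $F_i$ is constant on $\mathcal M$ near every point of $\Phi$.*

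The minimality of $P$ is used in Lemma 6. A sample of zero charge is constant on a tied subfamily, and we show that this subfamily is again feasible.

### 3.3 Proof of Theorem 3

By Lemma 6, $\Phi$ is locally defined in $\mathcal M$ by the equations of the samples with positive charge. Together with Lemma 4, this gives

$$\sum_i\Delta_i\le c\le\#\{i:\Delta_i\ge1\}.$$

Hence $\Delta_i\le1$ for every $i$.

Suppose that $\sum_kr_kh_k^J$ is constant on $\mathcal F$, and let $i$ be the largest index with $r_i\ne0$. The entries of $h_i^J$ lie in $K_{J,i-1}$. Since $R$ is nonconstant, the entries of $t_i^J$ are algebraic over this field, so $\nu_i^J=0$.

Put $H_0'=u_0=d$, and for $l\ge1$ put

$$H_l'=H_l-\delta_i^l-\varepsilon_i^l,\qquad s_l=\dim(P_l\cap T_i^l),\qquad u_l=\min\{s_l,\nu_i^l,H_l'\}.$$

Then $u_J=0$ and $u_l\le\min\{p_l,\nu_i^l\}$. Since $\nu_i^l\ge s_l-\varepsilon_i^l$, either $u_l=H_l'$ or $u_l\ge s_l-\varepsilon_i^l$. In both cases,

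$$(H_l-s_l-\delta_i^l)_+\ge H_l'-u_l .$$

Lemma 4 gives $\sum_l\dim\mathcal R_n^l\le c$. From (1) and Lemma 5 we obtain

$$
\begin{aligned}
n&\ge\sum_l\Bigl[(H_l-p_l)p_{l-1}+(p_l-s_l-\delta_i^l)_+\,\nu_i^{l-1}\Bigr]\\
&\ge\sum_l(H_l-s_l-\delta_i^l)_+\,u_{l-1}\ \ge\ \sum_l(H_l'-u_l)\,u_{l-1}.
\end{aligned}
$$

The last sum is affine in each of $u_1,\dots,u_{J-1}$ separately. Its minimum over $0\le u_l\le H_l'$ is therefore attained at a vertex. At a vertex, the first $l$ with $u_l=0$ contributes $H_l'H_{l-1}'$, and all other terms are nonnegative. Thus $n\ge\min_lH_l'H_{l-1}'$.

On the other hand, $\sum_l(H_l-H_l')=\Delta_i\le1$. So the widths $H'_l$ arise by deleting at most one hidden unit, which contradicts (A3). ∎

## 4 Spurious minima of narrow networks

The next theorem gives two obstructions. Its proof is in Supplement C.

**Theorem 7.** *Assume (A1) and (A2), with real inputs. The square error has a spurious local minimum for some labels $y\in\mathbb C^n$ if either of the following holds:*

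*(i) the total number of parameters is less than $n$;*

*(ii) $n>\binom{d+2H_1-1}{d}$.*

*In case (ii), the labels can be chosen real.*

Take $H_0=\dots=H_J=H$. There are no spurious minima if $H(H-1)>n$, and some labels have spurious minima if $(JH+1)(H+1)<n$. At any fixed depth, the critical width therefore has order $\sqrt n$.

Case (ii) shows that (A3) cannot be replaced by a condition on the total number of parameters. For $d=1$, it gives spurious minima whenever $H_1<n/2$, regardless of the other widths. The requirement of (A3) on that layer is $H_1>n+1$. The minimum in this case is built by unit replication [5, 6] in every layer.

## 5 Discussions

### 5.1 Arbitrary inputs

Data may have low dimension or lie on a grid. Random layers remove both difficulties. For distinct $\xi_1,\dots,\xi_n\in\mathbb R^m$, let

$$x_i=\sigma\bigl(B_2\,\sigma(B_1\xi_i+c_1)+c_2\bigr),$$

where both layers have width $H$ and are not trained.

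**Corollary 8.** *Assume (A1) and $H\ge\sqrt n+1$. Draw $(B_1,c_1,B_2,c_2)$ from a real or complex distribution with a density. Almost surely, for every $J\ge1$ and every differentiable convex $\ell$, the network with $J$ trained hidden layers of width $H$ on the inputs $x_i$ has no spurious local minimum.*

Supplement D verifies (A2) for these inputs. With $H=\lceil\sqrt n\rceil+1$ and fixed depth, the whole network has $O(\sqrt n)$ hidden units and $O(n)$ trained parameters.

### 5.2 Additional remarks

**Real networks.** Under (A1)–(A3), no local minimum of a real network with nonzero residual remains a local minimum when complex weights are allowed. Arbitrarily close to it is a complex parameter with the same outputs, at which a change of the output weights lowers the error to first order.

**Scope.** The results concern one output and local minima in $\Theta$. They do not exclude degenerate saddles or trajectories that escape to infinity, so they do not imply convergence of gradient descent. A factor of about $J$ also remains between the two sample-size thresholds in Section 4.

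## 6 Conclusions

We have shown that complex weights remove all spurious local minima of deep networks on generic inputs once each layer has slightly more weights than there are samples. The result holds for every labeling and every differentiable convex loss, and its order of width is optimal at fixed depth. Multiple outputs, the exact dependence on depth, and the dynamics of training remain open.

---

# Supplements

## A Standard results

**(T1) Dimension** [3]. Suppose that $k$ holomorphic functions vanish at a point of a complex analytic set. Intersecting the set with their common zeros lowers its dimension at that point by at most $k$.

**(T2) Derivations** [8, Chapter VIII]. Let $k\subset\mathbb K$ be fields of characteristic zero, and let $u\in\mathbb K^m$. As $\partial$ ranges over the derivations $\mathbb K\to\mathbb K$ that vanish on $k$, the vectors $\partial u$ form a $\mathbb K$-space of dimension $\operatorname{trdeg}(k(u)/k)$.

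**(T3) Ax's theorem** [1, Theorem 3]. Let $\zeta_1,\dots,\zeta_N$ be holomorphic functions on a ball that are $\mathbb Q$-linearly independent modulo constants. If their Jacobian has generic rank $\rho$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta_1,\dots,\zeta_N,e^{\zeta_1},\dots,e^{\zeta_N})\ge N+\rho .$$

## B Proofs of Lemmas 4, 5 and 6

For $l\ge1$, let $\mathcal D_i^l$ be the set of derivations of $\mathbb K$ that vanish on $K_{l,i-1}$. Let $\mathcal D_i^0$ be the set of those that vanish on $\mathbb Q(x_1,\dots,x_{i-1})$. These are abstract field derivations, and need not be vector fields on $\Phi$.

The entries of $t_i^l$ are algebraic over $\mathbb C(h_i^l)$. Hence (T2), with (A2) for $l=0$, gives

$$\dim_{\mathbb K}\{\partial h_i^l:\partial\in\mathcal D_i^l\}=\nu_i^l\qquad(0\le l\le J). \tag{3}$$

### B.1 Proof of Lemma 4

If $q\in Q_i^l$ has integer entries, some positive power of $\prod_j(t_{ij}^l)^{q_j}$ lies in $K_{l,i-1}$. Taking logarithmic derivatives, with entrywise division, we get

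$$\{\partial t_i^l/t_i^l:\partial\in\mathcal D_i^l\}\subset\mathbb K\otimes T_i^l . \tag{4}$$

The left side has dimension $\nu_i^l$ by (T2), so $\varepsilon_i^l\ge0$.

Let $N=\dim_{\mathbb Q}(V_{J,n}/\mathbb C)$. Since $\dim T_i^l=\dim_{\mathbb Q}(V_{l,i}/V_{l,i-1})$, we have $N=\sum_{l,i}\dim T_i^l$.

The coordinates of $W_l$ in $\mathcal M_l$ satisfy $\dim\mathcal R_n^l$ affine equations with coefficients in $K_{l-1,n}$ and independent linear parts. Therefore

$$\operatorname{trdeg}(K_{l,0}/K_{l-1,n})\le\dim\mathcal M_l-\sum_i\delta_i^l .$$

Adding transcendence degrees along the tower of fields gives

$$\operatorname{trdeg}_{\mathbb C}K_{J,n}\le\dim\mathcal M+N-\sum_i\Delta_i . \tag{5}$$

For a lower bound, choose preactivations $\zeta_1,\dots,\zeta_N$ that form a basis of $V_{J,n}/\mathbb C$. Let $\rho$ be the generic rank of their Jacobian on $\Phi$. By (T3), the subfield $k=\mathbb C(\zeta,e^\zeta)$ of $K_{J,n}$ has transcendence degree at least $N+\rho$.

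The differentials of the weights span the cotangent space of $\Phi$. We can thus choose $\dim\Phi-\rho$ weights whose differentials are independent modulo the $d\zeta_j$. These weights are algebraically independent over $k$, because a function algebraic over a field has its differential in the span of the differentials of the field's generators. Hence

$$\operatorname{trdeg}_{\mathbb C}K_{J,n}\ge N+\dim\Phi .$$

Comparison with (5) gives $\sum_i\Delta_i\le c$. ∎

### B.2 Proof of Lemma 5

Write $Y\in\mathcal M_l$ as $W_l^0+BY'$, where the columns of $B$ form a rational basis of $P_l$. A derivation acts on an affine function of $Y'$ through its coefficients.

Let $l\ge2$ and $\partial\in\mathcal D_i^{l-1}$. Then $\partial$ vanishes on $\mathbb C$, on $V_{l,0}\subset K_{l-1,0}$, and on $h_k^{l-1}$ for $k<i$. Consequently, for $A$ as in (2),

$$\partial\mathcal R_{i-1}^l\subset\mathcal R_{i-1}^l,\qquad(\partial A)(Y)=q_i\cdot Y\,\partial h_i^{l-1}. \tag{6}$$

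For $l=1$, both statements hold for the linear parts, whose coefficients are rational combinations of input coordinates. We work with linear parts for the rest of this proof.

Put $\mu=\mu_i^l$. Choose $q^{(1)},\dots,q^{(\mu)}\in Q_i^l$ whose restrictions to $P_l$ are independent. Let $A_1,\dots,A_\mu$ be functions of the form (2) with these vectors as $q_i$. The space

$$\Lambda=\Bigl\{\lambda\in\mathbb K^\mu:\sum_j\lambda_jA_j\in\mathcal R_{i-1}^l\Bigr\}$$

has dimension at least $\mu-\delta_i^l$.

For $\lambda\in\Lambda$ and $\partial\in\mathcal D_i^{l-1}$, the product rule and (6) give $\sum_j\lambda_j\,\partial A_j\in\mathcal R_i^l$. The linear part of this function is the tensor

$$\Bigl(\sum_j\lambda_jq^{(j)}\Bigr)\Big|_{P_l}\otimes\partial h_i^{l-1}.$$

By (3), these tensors span a space of dimension $(\dim\Lambda)\,\nu_i^{l-1}$. Since $\mathcal R_i^l\subset\mathcal R_n^l$, the lemma follows. ∎

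### B.3 Proof of Lemma 6

Assume $\Delta_i=0$. We omit the index $i$ from $z^l,h^l,t^l,T^l,Q^l,\mu^l,\nu^l$. Put $W_{J+1}=a^{\mathsf T}$ and $T^{J+1}=\{0\}$.

**Step 1: the subspaces $T^l$ propagate.** We claim that, at every point of $\Phi$ and for $1\le l\le J$,

$$W_{l+1}\bigl[\sigma(z^l+v)-\sigma(z^l)\bigr]\in T^{l+1}\qquad\text{for all small }v\in T^l. \tag{7}$$

Since $\varepsilon_i^l=0$, the inclusion (4) is an equality. For $v\in T^l$, there is thus $\partial\in\mathcal D_i^l$ with $\partial t_j^l=v_jt_j^l$ for every unit $j$. As $h^l=R(t^l)$,

$$\partial^kh^l=\frac{d^k}{ds^k}\,\sigma(z^l+sv)\Big|_{s=0}\qquad(k\ge1).$$

Let $l<J$ and $q\in Q^{l+1}$, and take a function $A$ of the form (2) in layer $l+1$ with $q_i=q$. Since $\delta_i^{l+1}=0$, we have $A\in\mathcal R_{i-1}^{l+1}$. By (6), every $\partial^kA$ lies in this space and hence vanishes at $W_{l+1}$. This says that $q\cdot W_{l+1}\partial^kh^l=0$.

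For $l=J$, the function $a\cdot h^J$ is constant on $\Phi$, so $a\cdot\partial^kh^J=0$.

These are identities of holomorphic functions on $\Phi$, and Taylor expansion gives (7). It holds on any ball of $v$ about zero that avoids the poles, so the radius is locally uniform on $\Phi$.

In the first layer we have

$$\operatorname{col}(W_1-W_1')\subset T^1\qquad(W,W'\in\Phi). \tag{8}$$

Indeed, $\delta_i^1=0$, so (3) and (6) show that $Y\mapsto q\cdot Ye_k$ is the linear part of an element of $\mathcal R_{i-1}^1$ for all $q\in Q^1$ and $k\le d$. The generators of that space have constant coefficients and vanish on $\Phi$. Their linear parts therefore vanish on $W_1-W_1'$.

**Step 2: a tied subfamily on which $F_i$ is constant.** Let $P_l'=P_l\cap T^l$, which is rational, and fix $W'\in\Phi$. Suppose that $W$ is near $W'$ and that $\operatorname{col}(W_m-W_m')\subset P_m'$ for all $m\le l$. Then

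$$z^l(W)-z^l(W')\in T^l. \tag{9}$$

This follows by induction from the identity

$$z^l(W)-z^l(W')=(W_l-W_l')\,h^{l-1}(W)+W_l'\bigl[h^{l-1}(W)-h^{l-1}(W')\bigr].$$

The first term lies in $P_l'$. The second is zero for $l=1$, and otherwise lies in $T^l$ by (7) at $W'$. Applying (9) and (7) with $l=J$ shows that $F_i$ is constant on $\mathcal M(W',P')$ near $W'$.

**Step 3: this subfamily is feasible.** Choose $W'\in\Phi$ so that $\sigma'(z_j^l(W'))\ne0$ whenever $z_j^l$ is nonconstant on $\Phi$. If $z_j^l$ is constant, then $e_j\in Q^l$, so every vector of $T^l$ has zero $j$-th entry. Hence the spaces

$$E^0=\mathbb C^d,\qquad E^l=\operatorname{diag}\bigl(\sigma'(z^l(W'))\bigr)\,T^l$$

satisfy $\dim E^l=\nu^l$.

Define $\Phi_0=\Phi$ and

$$\Phi_l=\{W\in\Phi_{l-1}:\operatorname{col}(W_l-W_l')\subset P_l'\}.$$

Let $l\ge2$, and let $W\in\Phi_{l-1}$ be near $W'$. By (9), the vector $v_0=z^{l-1}(W')-z^{l-1}(W)$ lies in $T^{l-1}$. Take (7) for layer $l-1$ at the point $W$, and differentiate it with respect to $v$ at $v_0$. This gives $W_lE^{l-1}\subset T^l$. The same holds for $W'$, so

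$$(W_l-W_l')E^{l-1}\subset P_l\cap T^l=P_l'.$$

For $l=1$, this inclusion follows from (8).

Thus the map $\mathbb C^{H_{l-1}}\to P_l/P_l'$ induced by $W_l-W_l'$ already vanishes on the fixed subspace $E^{l-1}$. Near $W'$, the set $\Phi_l$ is therefore defined in $\Phi_{l-1}$ by $\mu^l(H_{l-1}-\nu^{l-1})$ equations.

We have $\Phi_J\subset\mathcal F\cap\mathcal M(W',P')$ and $\dim\mathcal M(W',P')=\dim\mathcal M-\sum_l\mu^lH_{l-1}$. By (T1),

$$c(W',P')\le c-\sum_l\mu^l\nu^{l-1}.$$

Write $p_l'=\dim P_l'=p_l-\mu^l$ and $p_0'=d$. Since $p_l'\le\min\{p_l,\nu^l\}$,

$$\operatorname{cut}(P')=\sum_l(H_l-p_l+\mu^l)\,p_{l-1}'\le\operatorname{cut}(P)+\sum_l\mu^l\nu^{l-1}.$$

Adding the last two inequalities shows that $(W',P')$ is feasible. By minimality, $P'=P$. Step 2, which applies at every point of $\Phi$, now proves the lemma. ∎

## C Proof of Theorem 7

Put $k=H_1$. The function $\sigma$ is nonconstant and periodic, so it is not a polynomial. Choose a point $\beta$, not a pole, with $\sigma^{(m)}(\beta)\ne0$ for $1\le m\le k$.

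Define $\theta^\circ$ by setting $W_1=0$ and all entries of $W_2,\dots,W_J,a$ equal to one. Choose the biases so that every preactivation is $\beta$ and $F(\theta^\circ)=0$. With the later layers fixed at these values, the output is

$$\chi\Bigl(\sum_{j=1}^k\sigma(z_j^1)\Bigr),\qquad\text{where }\chi'(k\sigma(\beta))\ne0. \tag{10}$$

**The closure of the image.** Let $\theta$ be near $\theta^\circ$, and let $\varphi\in\mathbb R^n$ be small. Let $y(\varphi)$ be the output vector obtained by adding $\sqrt{-1}\,\varphi_i$ to $z_{i1}^1$ for each sample $i$.

By (A2) and Kronecker's theorem, the vectors $(v\cdot x_i)_{i\le n}$ with $v\in\mathbb R^d$ are dense modulo $2\pi\mathbb Z^n$. Adding $\sqrt{-1}\,v$ to the first row of $W_1$ and using periodicity, we see that $y(\varphi)\in\overline{F(\Theta)}$.

By (10) and continuity, the matrix $\partial y/\partial\varphi$ at $\varphi=0$ is diagonal and invertible. Hence no complex submanifold of dimension less than $n$ contains $y(\varphi)$ for all small $\varphi$.

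**(i)** Choose $\theta$ near $\theta^\circ$ at which $F$ has locally constant rank. Some open neighborhood $\mathcal N$ of $\theta$ is mapped onto a complex submanifold $S$ of dimension less than $n$. Take labels $y=y(\varphi)\notin S$ so close to $F(\theta)$ that $S$ has a point nearest to $y$.

A preimage of that point in $\mathcal N$ minimizes $L$ over $\mathcal N$ and has positive error. Since $y\in\overline{F(\Theta)}$, we have $\inf L=0$, so this minimum is spurious.

**(ii)** Let $\eta$ denote the parameters other than $W_1$. For small $W_1$, write the output on $x$ as $\sum_{m\ge0}\Psi_{\eta,m}(W_1x)$, where $\Psi_{\eta,m}$ is a homogeneous polynomial of degree $m$.

By (10), the equations $\Psi_{\eta^\circ,m}(u)=0$ for $1\le m\le k$ are equivalent to $\sum_ju_j^m=0$ for $1\le m\le k$. By Newton's identities, their only solution is $u=0$. Compactness of the unit sphere and homogeneity give $\kappa>0$ such that

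$$\max_{1\le m\le k}|\Psi_{\eta,m}(u)|\ge\kappa\|u\|^k$$

for all $\|u\|\le1$ and all $\eta$ near $\eta^\circ$.

Apply this to $u=W_1x$, where $x$ is a unit vector with $\|W_1x\|=\|W_1\|$. It follows that the polynomial $x\mapsto\sum_{m\le k}\Psi_{\eta,m}(W_1x)$ has coefficient norm at least a constant times $\|W_1\|^k$.

Since $n\ge\binom{d+k}{d}$, condition (A2) makes evaluation at the inputs injective on polynomials of degree at most $k$. The remaining terms of the expansion are $O(\|W_1\|^{k+1})$. Thus, near $\theta^\circ$,

$$\|F(\theta)\|\ge\kappa'\|W_1\|^k\qquad\text{for some }\kappa'>0.$$

The assumption on $n$ gives a nonzero $w\in\mathbb R^n$ with $\sum_iw_ig(x_i)=0$ for every polynomial $g$ of degree at most $2k-1$. Therefore, near $\theta^\circ$,

$$|w\cdot F(\theta)|\le C\|W_1\|^{2k}\le C'\|F(\theta)\|^2 .$$

Take $y=\tau w$ with $0<\tau\le1/(2C')$. Then

$$L(\theta)-L(\theta^\circ)=\tfrac12\|F(\theta)\|^2-\tau\operatorname{Re}\bigl(w\cdot F(\theta)\bigr)\ge0$$

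near $\theta^\circ$, so $\theta^\circ$ is a local minimum.

The closure of $F(\Theta)$ is not contained in a complex hyperplane, so some $\theta$ has $w\cdot F(\theta)\ne0$. Multiplying its $(a,a_0)$ by a small complex number of suitable phase gives an error below $L(\theta^\circ)$. The minimum is therefore spurious. ∎

## D Proof of Corollary 8

We first show that the functions $(w,b)\mapsto\sigma(w\cdot\xi_i+b)$ are linearly independent. Suppose that a combination with coefficients $q_i$ vanishes. Choose $w_0$ so that the numbers $w_0\cdot\xi_i$ are distinct. Substituting $w=sw_0$ and differentiating $k$ times at $s=0$ gives

$$\sigma^{(k)}(b)\sum_iq_i(w_0\cdot\xi_i)^k=0\qquad(k\ge0).$$

No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $q=0$.

The zeros and poles of a nonzero meromorphic function form a null set, in both the real and the complex parameter space. There are countably many rational vectors $q$. Hence the vectors $\xi_i'=\sigma(B_1\xi_i+c_1)$ are almost surely defined and linearly independent over $\mathbb Q$.

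Fix such vectors, and let $w_j$ be the rows of $B_2$. Distinct monomials in the functions $\exp(\gamma(w_j\cdot\xi_i'+c_{2,j}))$ are exponentials of distinct linear forms in $(B_2,c_2)$, so they are linearly independent. These $nH$ functions are therefore algebraically independent. So are their images $x_{ij}$ under the nonconstant rational function $R$.

Each of the countably many nonzero rational polynomials in the $x_{ij}$ thus vanishes only on a null set of $(B_2,c_2)$. By Fubini's theorem, (A2) holds almost surely. Finally, $H(H-1)>n$ gives (A3), and Theorem 2 applies. ∎
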